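\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\eps}{\epsilon}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\title{Spiking Neural Networks with Simultaneous Inputs:\\ A Sketching Characterization and a Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Hitron, Musco and Parter asked whether spiking neural networks and streaming algorithms are equally powerful under a memory constraint. Their networks receive one item at a time. We show that the two models separate exponentially once many input neurons may fire together. We consider problems whose input is a set of items from $[n]$, delivered in batches. Networks may have arbitrary real weights and an arbitrary readout of their final state.

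Our main result characterizes such networks when the grouping of spikes into batches may depend on the weights. Up to a polynomial in the size and $\log n$, and an arbitrarily small constant increase in error, they solve the same problems as sketches with two parts: an integer linear sketch, and the first element of the input under a few orders. It follows that counting the items tied for the smallest key takes $n^{\Omega(1)}$ neurons, although a streaming algorithm needs only $O(\log n)$ bits.

For batches fixed in advance, we determine the worst-case cost of $k$ simultaneous spikes up to logarithmic factors. Any streaming algorithm whose update is a circuit of size $C$ runs on $O(C)+\sqrt k\,\poly\log n$ neurons. Conversely, an explicit total function with $n=\Theta(k^3)$ and a deterministic $O(\log n)$-bit streaming algorithm requires $\Omega(\sqrt k/\log k)$ neurons. The characterization and the lower bounds allow unlimited time for threshold neurons. For stochastic neurons they also depend on the logarithm of the time per batch.
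\end{abstract}

\section{Introduction}

A sensory circuit receives spikes from many input neurons and must summarize them with far fewer neurons of its own. Hitron, Musco and Parter~\cite{HMP20} proposed to study this task with the tools of streaming algorithms. They built small spiking neural networks (SNNs) for linear sketching, distinct elements and approximate median. They also showed that small networks yield small-space streaming algorithms. They asked for a generic reduction in the other direction, which would make the two models essentially equivalent.

\paragraph{Simultaneous spikes.}
When each item has its own input neuron, the networks of~\cite{HMP20} assume that exactly one of these neurons fires at a time. A network can then compute the name of the item and feed it to any small circuit. Real inputs do not take turns. When a batch of input neurons fires, the spikes are added at the synapses before any computation takes place.

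Addition suits linear sketches. It also suits LogLog and min-hash, because geometrically decreasing weights let the most important spike dominate the others. With real weights, moreover, a single potential can encode the whole batch without loss, and a recurrent network may inspect that potential for as long as it likes. It is therefore unclear whether summation costs anything.

\begin{question}\label{q:which}
Which streaming problems have small networks when input neurons may fire together?
\end{question}

\begin{question}\label{q:cost}
How many extra neurons does it take to run a streaming algorithm on up to $k$ simultaneous spikes?
\end{question}

\subsection{Our Results}

The input is a set $x\subseteq[n]$. A \emph{scheduler} splits it into batches, and each batch is presented for $\tau$ rounds, the \emph{persistence time}. The scheduler is \emph{oblivious} if the batches depend only on $x$. It is \emph{informed} if they may also depend on the randomly drawn weights of the network. The two notions agree for networks with fixed weights. The size of a network is its number of non-input neurons. Section~\ref{sec:prelim} gives the full definitions.

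\subsubsection{Networks Are Equivalent to Sums and Minima}

\begin{definition}[Sum-and-Min Sketch]
A sum-and-min sketch of size $s$ is a random choice of an integer matrix $A$, with $n$ columns, at most $s$ rows and entries in $[-2^s,2^s]$, and of at most $s$ total orders on $[n]$. The sketch of $x$ consists of $A\mathbf 1_x$ and the first element of $x$ in each order (if $x\ne\emptyset$). An arbitrary decoder, which knows the random choices, maps the sketch to an answer.
\end{definition}

\begin{theorem}[Networks Yield Sketches]\label{thm:main}
Suppose that an SNN of size $S$ and persistence time $\tau$ solves a set problem with error $\delta$ against informed schedulers, even just those that use two batches. For every $\eps\in(0,1)$, the problem is solved with error $\delta+\eps$ by a sum-and-min sketch of size $\poly(S,\log n,\log\tau,1/\eps)$. If no neuron is stochastic, the size does not depend on $\tau$.
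\end{theorem}

\begin{theorem}[Sketches Yield Networks]\label{thm:converse}
Every sum-and-min sketch of size $s$ can be maintained by $O(s(s+\log n))$ threshold neurons with persistence time $O(s+\log n)$, for any number of batches of any size. The final sketch does not depend on the scheduler.
\end{theorem}

These theorems answer Question~\ref{q:which} for informed schedulers. Every network that tolerates simultaneous spikes can be replaced by counting and winner-take-all, followed by a readout. Linear sketches and LogLog, the two kinds of summary implemented in~\cite{HMP20}, are examples of the only two ingredients needed.

The characterization makes lower bounds short. In the problem \textsc{Ties}, an item is a pair $(t,a)\in[q]\times[q]$ with key $t$, so $n=q^2$. The task is to count the items of $x$ that have the smallest key present. A streaming algorithm stores that key and a counter.

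\begin{corollary}[Counting Ties]\label{cor:ties}
There is a constant $c>0$ such that, for large $n$, every SNN that solves \textsc{Ties} with error $1/3$ against informed schedulers has size at least $n^c$. If some neuron is stochastic, we assume $\log\tau\le n^c$.
\end{corollary}

\subsubsection{Simultaneous Spikes Cost a Square Root}

In the problem \textsc{Line}, an item is a pair $(t,a)$ consisting of a timestamp $t\in\{0,\dots,T\}$ and a point $a\in\mathbb F_q^2$. The answer is the least $t$ such that the points with timestamp at most $t$ are not collinear, or $\infty$ if there is none. This function has a deterministic streaming algorithm that stores three items.

\begin{theorem}[Square-Root Law]\label{thm:sqrt}
\begin{enumerate}
\item[(a)] Suppose that a streaming algorithm solves a set problem with error $\delta$, and that its update is a Boolean circuit of size $C$, possibly drawn at random. Then $O(C)+\sqrt k\,\poly\log(n/\eps)$ threshold neurons solve the problem with error $\delta+\eps$ against oblivious schedulers that use batches of at most $k\le n$ items. The persistence time is $\poly(n,C,\log(1/\eps))$.
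\item[(b)] For large $k$, let $T=\lfloor k/2\rfloor-1$ and let $q\in[T,2T]$ be prime, so that $n=\Theta(k^3)$. Every SNN that solves \textsc{Line} with error $1/3$ on a single batch of at most $k$ items has size $\Omega(\sqrt k/\log k)$. If some neuron is stochastic, we assume $\log\tau\le\sqrt k/\log k$.
\end{enumerate}
\end{theorem}

For \textsc{Line} we have $C=\poly\log n$, so the two bounds match up to logarithmic factors. Part (b) involves no scheduler. It rules out a generic space-preserving reduction from streaming algorithms to networks with simultaneous inputs.

\paragraph{Earlier work.}
The closest analogue of Theorem~\ref{thm:main} is the theorem of Li, Nguyen and Woodruff~\cite{LNW14}, that turnstile algorithms on sufficiently long streams can be replaced by linear sketches. Kallaugher and Price~\cite{KP20} showed that this can fail for restricted streams. There, linearity is forced by deletions. Here there are no deletions, and the structure is forced by the synapses.

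Feldman et al.~\cite{FMSSS10} separated streaming from mergeable computation for promise problems and for private randomness. Both of our hard problems are total functions with deterministic mergeable summaries of $O(\log n)$ bits. Communication between batches therefore cannot explain their hardness. Lower bounds for networks that simulate finite automata~\cite{ADO91,Ind95} are proved by counting and give no explicit problem.

With integer weights of polynomial size, a network sees a batch only through a short linear sketch, and standard arguments give lower bounds. The difficulty lies in unrestricted precision, which Theorem~\ref{thm:converse} uses to find minima. The packing of many inputs into one potential in Theorem~\ref{thm:sqrt}(a) comes from the neuro-RAM of Lynch, Musco and Parter~\cite{LMP17}. Their lower bound trades size against time, whereas part (b) allows threshold neurons unlimited time.

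Our proofs use the decomposition of Frank and Tardos~\cite{FT87}, dissociated sets and Littlewood--Offord arguments~\cite{TV06}, and priority sampling~\cite{DLT07}. The idea of rounding the weights of a threshold gate by means of anti-concentration appears in the work of Servedio~\cite{Ser07}.

\paragraph{Scope.}
The polynomial in Theorem~\ref{thm:main} has large degree. The equivalence treats decoding as free, as does the linear sketching theorem of~\cite{HMP20}. We do not know whether it holds for random weights against oblivious schedulers, or for problems that depend on multiplicities. We claim no lower bound for networks that receive one item at a time.

\subsection{Preliminaries}\label{sec:prelim}

\paragraph{Networks.}
An SNN has $n\ge2$ input neurons, which have no incoming synapses, and $S$ other neurons. Its real weights, biases and initial state may be drawn from any joint distribution. For $w\in\R^n$ and $y\subseteq[n]$, write $w(y)=\sum_{i\in y}w_i$. Suppose that the inputs in $y$ fire and the other neurons have firing state $\sigma$. The potential of neuron $v$ is then
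\[
w_v(y)+\sum_{v'}w(v',v)\sigma(v')-b(v),
\]
where $w_v$ is its vector of input weights. A \emph{threshold} neuron fires in the next round iff its potential is nonnegative. A \emph{stochastic} neuron with potential $p$ fires with probability $1/(1+e^{-p})$.

In our constructions every neuron is either excitatory or inhibitory, and all inputs are excitatory. Our lower bounds do not need this restriction.

\paragraph{Set problems.}
A set problem assigns a collection of acceptable answers to each $x\subseteq[n]$. The scheduler partitions $x$ into a sequence of batches, some of which may be empty. Each batch fires for $\tau$ consecutive rounds. A \emph{readout} then produces the answer. It is an arbitrary function of the final state and of the random choices that define the network. The network has error $\delta$ if, for every $x$ and every allowed scheduler, the answer is acceptable with probability at least $1-\delta$. No scheduler sees the coin tosses of stochastic neurons. Error for sketches is defined likewise, for each fixed $x$.

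Logarithms are to base $2$, and $\|\beta\|$ is the distance from $\beta$ to the nearest integer.

\subsection{Basic Tools}

\paragraph{What a neuron sees.}
A neuron learns about a batch only by comparing one number with a structured set of thresholds.

\begin{lemma}\label{lem:see}
Fix the weights of an SNN and $\eps\in(0,1)$. There are $D=S+O(\log(2S\tau/\eps))$, with $D>S$, and sets
\[
\Theta_v=\{\langle u_v,z\rangle: z\in\{0,1\}^D\},\qquad u_v\in\R^D,
\]
with the following property. Consider a run with at most two batches. Given the outcomes of the comparisons $w_v(y)\ge\theta$ for all neurons $v$, batches $y$ and $\theta\in\Theta_v$, one can simulate the run with failure probability at most $\eps$. If no neuron is stochastic, then $D=S+1$.
\end{lemma}
\begin{proof}
A threshold neuron compares $w_v(y)$ with $b(v)-\sum_{v'}w(v',v)\sigma(v')$, which has the required form. A stochastic neuron adds a fresh logistic random variable $\eta$ to this threshold.

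Let $E$ be the least power of two that is at least $2S\tau/\eps$. Round $\eta$ down to a multiple of $1/E$ and clip it to $[-E,E-1/E]$. The logistic density is at most $1/4$, so this changes a given firing decision with probability at most $2e^{-E}+1/(4E)\le1/E$. There are at most $2S\tau$ decisions. The rounded variable is a constant plus a subset sum of $2\log E+1$ fixed numbers, which we append to $u_v$.
\end{proof}

\paragraph{Separated families.}
For $r\ge0$, a finite family of reals is \emph{$r$-separated} if the sums of its subfamilies are pairwise more than $r$ apart. A \emph{signed sum} of a family is a linear combination with coefficients in $\{-1,0,1\}$.

\begin{observation}\label{obs:sep}
Let $F$ be $r$-separated. The following hold on the real line, and also modulo $1$.
\begin{enumerate}
\item[(i)] If adding $\beta$ to $F$ destroys $r$-separation, then $\beta$ is within $r$ of a signed sum of $F$.
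\item[(ii)] Choose each member of $F$ independently, so that each of the two outcomes has probability at most $p$. The chosen sum lies in a given closed interval of length $r$ with probability at most $p^{|F|}$.
\end{enumerate}
\end{observation}
\begin{proof}
For (i), take two distinct subfamilies whose sums are within $r$. Exactly one of them contains $\beta$. For (ii), the interval contains at most one subset sum.
\end{proof}

\paragraph{Augmented indexing.}
We use the following standard bound~\cite{MNSW98}.

\begin{fact}\label{fact:ai}
Let $Z\in\{0,1\}^T$ and $t\in[T]$ be uniform, and let $Z,t,R$ be independent. Let $M$ be a function of $(Z,R)$. If $Z_t$ can be predicted from $(M,R,t,Z_{<t})$ with error at most $0.45$, then $H(M\mid R)\ge T/200$.
\end{fact}
\noindent Indeed, the chain rule and Fano's inequality give $T\le H(M\mid R)+T\,h(0.45)$, where $h$ is the binary entropy function.

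\paragraph{Boolean control.}
A sequential Boolean circuit with $C$ gates and one-bit registers runs on $O(C)$ threshold neurons. Each gate is a neuron. Each register is a neuron with a self-loop and with set and reset inputs. A ring of neurons serves as a clock, and enables these inputs once the gates have settled. Finally, each non-input neuron gets an excitatory and an inhibitory copy with the same incoming synapses, so that weights of both signs are available.

\section{Networks Yield Sum-and-Min Sketches}

\paragraph{The challenge and our approach.}
By Lemma~\ref{lem:see}, it suffices to locate $w_v(y)$ among the thresholds $\Theta_v$. This cannot be done for every batch from a short mergeable summary, since one threshold gate can compare two $(n/2)$-bit numbers. We therefore act as the scheduler and choose two batches for which it can be done.

The thresholds of a neuron occupy at most $D$ bands of scales. We split each input weight into \emph{digits}, which lie in these bands, and a \emph{residual}. A linear sketch sums the digits exactly. Residuals are grouped into classes by size. If a class contains few items of $x$, minima list them all. The first class that contains many items contributes enough randomness to keep $w_v(y)$ away from every threshold, so an approximation of $w_v(y)$ suffices.

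Throughout this section,
\[
J=\lceil c_0S/\eps\rceil,\qquad K=J^6,\qquad Q=J!,
\]
where $c_0$ is a large absolute constant. In particular $J\ge\max(S,3)$.

\subsection{Anti-Concentration and Sampling}

The first lemma handles thresholds that lie on a grid. Rationals with small denominators must be excluded, since a sum of copies of $1/3$ is an integer with constant probability.

\begin{lemma}\label{lem:circle}
Let $\beta_1,\dots,\beta_K$ be at distance at least $\rho>0$ from $\frac1Q\Z$. Let $\xi_i$ be independent bits with $\Pr[\xi_i=1]\in[\frac14,\frac34]$. For every real $c$,
\[
\Pr\Big[\big\|\textstyle\sum_i\xi_i\beta_i-c\big\|\le\rho/K\Big]=O(1/J).
\]
\end{lemma}
\begin{proof}
Work modulo $1$ and put $\eta=\rho/K$. Take a maximal $2\eta$-separated subfamily. If it has at least $\log_{4/3}J$ members, condition on the other bits and apply Observation~\ref{obs:sep}(ii).

Otherwise it has at most $3^{\log_{4/3}J}\le J^4$ signed sums, and every $\beta_i$ is within $2\eta$ of one of them. Hence some $J^2$ of the $\beta_i$ are all within $4\eta$ of one of their number, say $\beta$. Condition on the other bits, and let $B$ be the sum of these $J^2$ bits. The event implies $\|B\beta-c'\|\le(4J^2+1)\eta$ for a fixed $c'$.

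For $1\le j\le J$ we have $\|j\beta\|\ge\rho>(8J^2+2)\eta$, because $j$ divides $Q$. So the values of $B$ that satisfy the inequality are more than $J$ apart. As a sum of independent bits with variance $\Omega(J^2)$, the variable $B$ is unimodal and has point probabilities $O(1/J)$. Consider the satisfying values, other than the nearest one on each side of the mode. Each has $J$ neighbors toward the mode that are at least as likely, and these groups of neighbors are disjoint. The total probability is thus at most $1/J+O(1/J)$.
\end{proof}

For a set $X$ of at least $K$ items with nonzero values $\rho_i$, put
\[
N(t)=\sum_{i\in X}\min(1,|\rho_i|/t).
\]
The \emph{scale} of $X$ is the largest $\lambda$ with $N(\lambda)=K$. It satisfies
\begin{equation}\label{eq:scale}
\min_{i\in X}|\rho_i|\le\lambda\le\frac1K\sum_{i\in X}|\rho_i|.
\end{equation}

A sum over a uniformly random half of $X$ may fluctuate no more than the error of a small sample. The next lemma widens the fluctuations by adding a common random bias.

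\begin{lemma}\label{lem:bias}
Let $X$ have scale $\lambda$, and let $\alpha\ge1/(4J)$. Let $\gamma$ and $V_i$, for $i\in X$, be independent and uniform in $[0,1]$. Let $\xi_i$ indicate the event $V_i\le p_i+\alpha\gamma\,\sgn(\rho_i)$, where the $p_i$ are constants and the right side always lies in $[0,1]$. For every real $c$,
\[
\Pr\Big[\big|\textstyle\sum_i\xi_i\rho_i-c\big|\le\lambda J^4/20\Big]=O(1/J).
\]
\end{lemma}
\begin{proof}
For fixed $V_i$, the sum is nondecreasing in $\gamma$. Cut $[0,1]$ into $J$ equal intervals. As $\gamma$ crosses one interval, each bit changes independently with probability $\alpha/J$. The sum then grows by at least the total of $\min(\lambda,|\rho_i|)$ over the bits that change.

This total has mean $m=\lambda\alpha K/J\ge\lambda J^4/4$ and variance at most $\lambda m$. By Chebyshev's inequality it is at least $m/2\ge\lambda J^4/8$ on all $J$ intervals, except with probability $4J\lambda/m\le16/J^3$. The target window has length $\lambda J^4/10$. So the values of $\gamma$ that reach it form an interval containing none of our $J$ intervals, and its length is at most $2/J$.
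\end{proof}

\begin{lemma}\label{lem:sample}
Let $X$ have scale $\lambda$, and let $U_i,U_i'$ be independent and uniform in $(0,1]$. List the first $9K$ items of $X$ in decreasing order of $|\rho_i|/U_i$, and likewise for $|\rho_i|/U_i'$. Fix $y\subseteq X$. From the two lists, their values and priorities, and their membership in $y$, one can estimate $\sum_{i\in y}\rho_i$ within $\lambda J^4/50$ with probability $1-O(1/J)$.
\end{lemma}
\begin{proof}
If a list has fewer than $9K$ entries, it is all of $X$ and we compute the sum exactly. Otherwise choose $\lambda'$ with $N(\lambda')=4K$. In either order, the number of priorities that are at least $t$ has mean $N(t)$ and variance at most $N(t)$.

Let $t_0$ be the $2K$-th largest priority in the first list. By Chebyshev's inequality, $\lambda'\le t_0<\lambda$ with probability $1-O(1/K)$. Fix such a $t_0$. With probability $1-O(1/K)$, the second list contains every item with $|\rho_i|/U_i'\ge t_0$. Add $\sgn(\rho_i)\max(|\rho_i|,t_0)$ over all items of $y$ with this property. The result is unbiased, and its variance is at most
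\[
\sum_{|\rho_i|<t_0}t_0|\rho_i|\le\lambda\sum_{i\in X}\min(\lambda,|\rho_i|)=\lambda^2J^6.
\]
Chebyshev's inequality finishes the proof.
\end{proof}

\subsection{Decomposing the Weights}

Fix the weights of the network and apply Lemma~\ref{lem:see} with error $\eps/3$. Put
\[
G=2n+D,\qquad P=9QKG^2.
\]
Consider one neuron, with input weights $w$, threshold vector $u$ and threshold set $\Theta$.

\paragraph{Thresholds.}
We apply the procedure of Frank and Tardos~\cite{FT87} to $u^{(1)}=u$. While $u^{(\ell)}\ne0$, put $M_\ell=\|u^{(\ell)}\|_\infty$. Dirichlet's theorem gives an integer $q_\ell\in[1,P^D]$ and a vector $g_\ell\in\Z^D$ with
\[
\|q_\ell u^{(\ell)}/M_\ell-g_\ell\|_\infty\le1/P.
\]
Set $\mu_\ell=M_\ell/q_\ell$ and $u^{(\ell+1)}=u^{(\ell)}-\mu_\ell g_\ell$. Coordinates equal to $0$ or $\pm M_\ell$ become zero, so the procedure stops after $d\le D$ steps. With $M_{d+1}=0$, we have
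\[
M_\ell/P^D\le\mu_\ell\le M_\ell,\qquad M_{\ell+1}\le\mu_\ell/P,\qquad \|\mu_\ell g_\ell\|_\infty\le M_\ell.
\]
Thus for every $0\le\ell\le d$, each $\theta\in\Theta$ has the form
\begin{equation}\label{eq:theta}
\theta=\sum_{j\le\ell}t_j\mu_j+\theta',\qquad t_j\in\Z,\quad |t_j\mu_j|\le DM_j,\quad|\theta'|\le DM_{\ell+1}.
\end{equation}

\paragraph{Input weights.}
For item $i$, start from $r=w_i$ and process $j=1,\dots,d$ in turn. If $|r|>GM_j$, stop. Otherwise subtract from $r$ the nearest multiple $c_{ij}\mu_j/Q$ of $\mu_j/Q$. The \emph{level} $\ell$ of the item is the number of subtractions, and its \emph{residual} $\rho_i$ is the final value of $r$. Put $c_{ij}=0$ for $j>\ell$. Then
\begin{equation}\label{eq:w}
w_i=\sum_{j\le\ell}c_{ij}\mu_j/Q+\rho_i,\qquad c_{ij}\in\Z,\qquad|c_{ij}|\mu_j/Q\le(G+1)M_j.
\end{equation}
A nonzero residual at level $\ell$ satisfies $|\rho_i|>GM_{\ell+1}$. For $\ell\ge1$ it also satisfies $|\rho_i|\le\mu_\ell/(2Q)$. In particular, every item of level greater than $\ell$ has $|\rho_i|\le M_{\ell+1}$.

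For $\ell\ge1$, the \emph{coarse class} $\cC_\ell$ consists of the items of level $\ell$ with $|\rho_i|>\mu_\ell/(8nQ)$. For $\ell\ge0$, the \emph{fine class} $\cF_\ell$ consists of the other items of level $\ell$ with $\rho_i\ne0$. We order the classes as
\[
\cF_0,\ \cC_1,\ \cF_1,\ \dots,\ \cC_d,\ \cF_d.
\]

Finally, let $\Gamma_\ell$ be the set of sums $\sum_{j\le\ell}e_j\mu_j/Q$ with $e_j\in\Z$ and $|e_j|\mu_j/Q\le G^2M_j$, where $\Gamma_0=\{0\}$. Note that $n(G+1)+D\le G^2$. So if we add the digit terms in~\eqref{eq:w} with $j\le\ell$ over any set of items, and subtract the corresponding terms in~\eqref{eq:theta}, we get a point of $\Gamma_\ell$.

\begin{observation}\label{obs:grid}
For $\ell\ge1$, distinct points of $\Gamma_\ell$ are more than $\mu_\ell/(2Q)$ apart.
\end{observation}
\begin{proof}
Let $j$ be the first index at which the coefficients differ. Since $\sum_{j'>j}M_{j'}\le2\mu_j/P$, the distance is at least $\mu_j/Q-4G^2\mu_j/P>\mu_j/(2Q)$.
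\end{proof}

\subsection{The Sketch}

\paragraph{(1) Choosing the batches.}
Draw an independent uniform $\gamma_{v,\cK}\in[0,1]$ for every neuron $v$ and each of its classes $\cK$. Write $\rho_{v,i}$ and $\cK(v,i)$ for the residual and the class of item $i$ at neuron $v$. Draw independent uniform $V_i\in[0,1]$, and let $Y$ be the set of items with
\[
V_i\le\frac12+\frac1{4S}\sum_{v:\,\rho_{v,i}\ne0}\sgn(\rho_{v,i})\,\gamma_{v,\cK(v,i)}.
\]
The right side lies in $[\frac14,\frac34]$. The scheduler presents $x\cap Y$ and then $x\setminus Y$. This is an informed scheduler, and $Y$ does not depend on $x$.

\paragraph{(2) Sums.}
For every neuron and every $1\le\ell\le d$, the sketch keeps the sums of $c_{i\ell}$ and of $f_{i\ell}$ over each of the two batches. Here $f_{i\ell}$ is the integer nearest to $\rho_iP/\mu_\ell$ if $i$ has level $\ell$, and is $0$ otherwise. These are at most $4SD$ linear forms in $\mathbf 1_x$. Their coefficients have $O(D\log P)$ bits, and $\log P=O(J\log J+\log(nD))$.

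\paragraph{(3) Minima.}
For every neuron and each of its classes $\cK$, the sketch keeps the two lists of Lemma~\ref{lem:sample} for $x\cap\cK$, with fresh priorities. There are at most $L=2S(2D+1)$ lists.

To obtain a list from minima, hash $\cK$ at random into $\lceil3L(9K)^2/\eps\rceil$ buckets. For each bucket, use an order on $[n]$ that begins with that bucket, sorted by priority. If the items of the list fall into distinct buckets, each is reported as a minimum. Sorting the reported members of $\cK$ by priority then recovers the list. All lists are recovered except with probability $\eps/3$. The sketch has the size claimed in Theorem~\ref{thm:main}.

\paragraph{(4) Decoding.}
Fix a neuron and a batch $y$. The decoder estimates $w(y)$ as follows. It knows the digit terms exactly from step (2). It also knows all items of $x$ in each class that has fewer than $K$ of them. If every class is of this kind, it computes $w(y)$ exactly.

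Otherwise, let $\cK$ be the first class for which $X=x\cap\cK$ has at least $K$ items, and let $\ell$ be its level. The decoder adds the digit terms and the exact residuals of the earlier classes. It ignores the residuals of levels greater than $\ell$, which costs at most $nM_{\ell+1}$. The remaining residuals are handled in one of two ways.
\begin{itemize}
\item If $\cK=\cC_\ell$, it adds $(\mu_\ell/P)\sum_{i\in y}f_{i\ell}$. The total error is at most $\Delta:=2n\mu_\ell/P$.
\item If $\cK=\cF_\ell$, it adds the estimate of Lemma~\ref{lem:sample} for $y\cap X$. Let $\lambda$ be the scale of $X$. With probability $1-O(1/J)$, the total error is at most $\Delta:=\lambda J^4/50+nM_{\ell+1}$.
\end{itemize}
The decoder simulates the network with these estimates in place of the numbers $w_v(y)$, and applies the readout.

\paragraph{Correctness.}
Fix $x$, a neuron and one of the two batches $y$, and suppose that the class $\cK$ exists. Neither $X$ nor $\Delta$ depends on the choice of the batches.

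\begin{claim}\label{clm:far}
With probability $1-O(1/J)$, no threshold in $\Theta$ is within $\Delta$ of $w(y)$.
\end{claim}
\begin{proof}
Let $\xi_i$ indicate $i\in y$. Condition on all biases other than this neuron's bias $\gamma_{\cK}$, and on all $V_i$ with $i\notin X$. This fixes $W_0=w(y\setminus X)$, because $\gamma_{\cK}$ affects only the items of $\cK$.

\emph{Case 1: $\cK=\cC_\ell$.} Condition on $\gamma_{\cK}$ as well. The bits $\xi_i$ for $i\in X$ are now independent, with probabilities in $[\frac14,\frac34]$. Put $\beta_i=c_{i\ell}/Q+\rho_i/\mu_\ell$. Its distance from $\frac1Q\Z$ is $|\rho_i|/\mu_\ell>1/(8nQ)$. Also $|\mu_\ell\beta_i|\le GM_\ell$, since the expansion of $w_i$ did not stop at step $\ell$. By~\eqref{eq:theta} and~\eqref{eq:w}, for each $\theta\in\Theta$ there is $e\in\Gamma_{\ell-1}$ with
\[
w(y)-\theta=W_0+e+\mu_\ell\sum_{i\in X}\xi_i\beta_i-(t_\ell\mu_\ell+\theta').
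\]
The last bracket has absolute value at most $DM_\ell$, by~\eqref{eq:theta} for $\ell-1$.

Suppose that $|w(y)-\theta|\le\Delta$. Since $\Delta\le M_\ell$, we get $|W_0+e|\le(1+nG+D)M_\ell\le G^2M_\ell$. At most one $e$ satisfies this. For $\ell=1$ that is trivial. For $\ell>1$ it follows from Observation~\ref{obs:grid}, because $2G^2M_\ell\le2G^2\mu_{\ell-1}/P<\mu_{\ell-1}/(2Q)$. Hence there is a fixed $c$, independent of $\theta$ and $\xi$, such that
\[
\Big\|\sum_{i\in X}\xi_i\beta_i-c\Big\|\le\frac{\Delta+DM_{\ell+1}}{\mu_\ell}\le\frac GP\le\frac1{8nQK}.
\]
Condition on all but $K$ of the bits. Lemma~\ref{lem:circle}, with $\rho=1/(8nQ)$, bounds the probability of this event by $O(1/J)$.

\emph{Case 2: $\cK=\cF_\ell$.} For each $\theta\in\Theta$ there is $e\in\Gamma_\ell$ with
\[
w(y)-\theta=W_0+e+\sum_{i\in X}\xi_i\rho_i-\theta'.
\]
Put $\Sigma=\sum_{i\in X}|\rho_i|$. By~\eqref{eq:scale}, $\lambda>GM_{\ell+1}\ge(n+D)M_{\ell+1}$. Therefore
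\[
\Delta+DM_{\ell+1}\le\lambda J^4/50+\lambda\le\lambda J^4/20\le\Sigma.
\]
So $|w(y)-\theta|\le\Delta$ implies $|W_0+e+\sum_i\xi_i\rho_i|\le\lambda J^4/20$.

The sum $\sum_i\xi_i\rho_i$ always lies in a fixed interval of length $\Sigma$. Hence $e$ lies in a fixed interval of length $3\Sigma$. At most one $e$ does so. For $\ell=0$ that is trivial. For $\ell\ge1$ it follows from Observation~\ref{obs:grid}, because $\Sigma\le\mu_\ell/(8Q)$. Lemma~\ref{lem:bias}, with $\alpha=1/(4S)$, now gives the bound for the first batch. For the second batch, the sum of residuals is a constant minus the sum for the first batch, so the same lemma applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that an estimate is within $\Delta$ of $w(y)$ and that no threshold is. Then the estimate gives the correct outcome for every comparison. By Claim~\ref{clm:far} and a union bound, all comparisons for all $S$ neurons and both batches are correct except with probability $O(S/J)\le\eps/3$. Recovering the lists fails with probability at most $\eps/3$, and so does the simulation of Lemma~\ref{lem:see}.

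Thus, for every choice of weights, the decoder can be coupled to agree with the network's answer with probability $1-\eps$. Draw the weights as part of the randomness of the sketch. The network errs against our scheduler with probability at most $\delta$, so the decoder errs with probability at most $\delta+\eps$.
\end{proof}

\section{Sum-and-Min Sketches Yield Networks}

We prove Theorem~\ref{thm:converse}. The network computes the sketch of the current batch $y$ and merges it into registers.

\paragraph{(1) Sums.}
Let $a\in\Z^n$ be nonnegative, with $a([n])<2^b$. We extract the bits of $a(y)$ as in the potential encoding module of~\cite{HMP20}. For $0\le j<b$, neuron $j$ has input weights $a$ and bias $2^j$. It receives weight $-2^{j'}$ from each neuron $j'>j$. By induction from the top bit, these neurons hold the binary representation of $a(y)$ after $b$ rounds, whatever their initial state.

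Apply this to the all-ones vector, which gives $|y|$, and to each row of $A$ with $2^s$ added to every entry. Here $b=O(s+\log n)$, and the results determine $A\mathbf 1_y$.

\paragraph{(2) Minima.}
Let $\pi(i)\in[n]$ be the rank of item $i$ in one of the orders. We use the alternating weights of Beigel's \textsc{Odd-Max-Bit} function~\cite{Bei94}, shifted to be positive. For each bit position $j$, one neuron gives item $i$ weight $1+2^{-\pi(i)}$ if bit $j$ of $\pi(i)$ is $1$, and weight $1-2^{-\pi(i)}$ otherwise. It receives total inhibition $|y|$ from the count bits of step (1), and has bias $2^{-n-1}$.

Its potential is $\sum_{i\in y}\pm2^{-\pi(i)}-2^{-n-1}$. The first item of $y$ outweighs all later items together by at least $2^{-n}$. So these neurons spell the least rank in $y$, or $0$ if $y$ is empty.

\paragraph{(3) Merging.}
Once per batch, a Boolean circuit adds the sums to their registers and keeps the least nonzero rank for each order. It has size $O(s(s+\log n))$ and depth $O(s+\log n)$. The clock has period $\tau=O(s+\log n)$.

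\paragraph{Correctness.}
After each batch, the registers hold the sums and minima of the union of the batches so far. They therefore determine the sketch of $x$, whatever the scheduler does. The readout is the decoder of the sketch. \qed

\section{Counting Ties}

\begin{proof}[Proof of Corollary~\ref{cor:ties}]
By Theorem~\ref{thm:main} with $\eps=1/15$, it suffices to show that a sum-and-min sketch with error $0.4$ has size $s=\Omega(\sqrt q)$. We may assume $s\le q/20$. Draw $a^*,t\in[q]$ and $Z\in\{0,1\}^q$ uniformly, and let
\[
x=\{(t',a):t'\ge t,\text{ and }a\ne a^*\text{ or }Z_{t'}=1\}.
\]
The correct answer is $q-1+Z_t$.

In each order, the first item with key at least $t$ has second coordinate $a^*$ with probability $1/q$. So, except with probability $s/q$, the minima of $x$ are those of $\{t,\dots,q\}\times[q]$. These can be computed without $Z$.

Let $M$ be the image under $A$ of the indicator vector of $\{(t',a^*):Z_{t'}=1\}$. It has at most $s(s+\log q+2)$ bits. By linearity, $A\mathbf 1_x$ can be computed from $M$, $a^*$, $t$ and $Z_{<t}$. Running the decoder thus predicts $Z_t$ with error at most $0.45$. Apply Fact~\ref{fact:ai}, with $R$ consisting of $a^*$ and the coins of the sketch. It gives $s(s+\log q+2)\ge q/200$.
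\end{proof}

\section{The Cost of $k$ Simultaneous Spikes}

\subsection{The Upper Bound}

We prove Theorem~\ref{thm:sqrt}(a). The network reads a Bloom filter of the batch, and feeds the items of the batch to the algorithm one by one.

\paragraph{Network description.}
Let $b$ be the power of two in $[2k,4k)$, and let $\nu=\lceil\log(n^2/\eps)\rceil$. Draw $\nu$ independent random affine maps over $\mathbb F_2$, from item names to $b$ buckets. Put $g=\lceil\sqrt b\rceil$ and $\lambda=\lceil\log(k+1)\rceil$. For each map, divide the buckets into $g$ groups of at most $g$ buckets each.

Each group has one \emph{probe} neuron, with bias $0$. It gives weight $2^{\lambda j}$ to the items in bucket $j$ of its group, for $0\le j<g$. Since a batch has at most $k$ items, the base-$2^\lambda$ digits of the probe's total input are the bucket counts. A single register of $g\lambda$ bits inhibits every probe by the number that it holds.

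A Boolean controller can read any bucket count. It selects the relevant probe, sets the register bit by bit in a binary search for the probe's total input, and selects the relevant digit. For each batch, the controller runs through $i=1,\dots,n$ and reads the $\nu$ buckets of $i$. If all are nonempty, it applies the update circuit to $i$. The probes, register, multiplexers, counters and hash circuits take $\sqrt k\,\poly\log(n/\eps)$ neurons. The algorithm takes $O(C)$ more, and the time per batch is $\poly(n,C,\log(1/\eps))$.

\paragraph{Correctness.}
Every item of the batch passes the test. The batches do not depend on the maps, so any other item passes with probability at most $2^{-\nu}$. There are at most $n$ nonempty batches. Hence, except with probability $\eps$, the algorithm receives exactly the items of $x$, in an order that does not depend on its coins. \qed

\subsection{The Lower Bound}

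\paragraph{A streaming algorithm for \textsc{Line}.}
Store at most three items. When an item arrives, sort it together with the stored items by timestamp. Keep each item whose point is outside the affine span of the points before it. For every $t$, the stored points with timestamp at most $t$ then have the same affine span as all points seen with timestamp at most $t$. This determines the answer. The update is a circuit of size $\poly\log n$, and the same rule merges two summaries.

\paragraph{The challenge and our approach.}
We hide an indexing instance in the timestamps of one point $a^*$, and add random items on a line as noise. A neuron could try to read the instance by giving $a^*$ weights at many different scales. But it does not know $a^*$ in advance, so it must treat many points in this way. A random line contains enough of these points to drown the fine scales. What remains visible is a short linear sketch.

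\paragraph{The hard input.}
Draw a uniform line $\Lambda\subset\mathbb F_q^2$ and an independent uniform point $a^*$. For $t\in[T]$, draw $b_t\in\Lambda$ and bits $\xi_t,Z_t$ uniformly. Draw $t^*\in[T]$ uniformly. The batch $y$ contains
\begin{itemize}
\item two points of $\Lambda$ with timestamp $0$, chosen by a fixed rule;
\item the items $(t,b_t)$ with $\xi_t=1$;
\item the items $(t,a^*)$ with $t\ge t^*$ and $Z_t=1$.
\end{itemize}
Thus $|y|\le2T+2\le k$. We count the event $a^*\in\Lambda$, of probability $1/q$, as a failure. Otherwise the three groups are disjoint, and the answer is $t^*$ iff $Z_{t^*}=1$. For a neuron $v$, let $W_v$ be the sum of its weights over the three groups. It equals $w_v(y)$ when $a^*\notin\Lambda$.

Fix the weights and apply Lemma~\ref{lem:see} with error $0.01$. Put
\[
\kappa=2D+\lceil2\log T\rceil+10,\qquad\kappa_1=\kappa\log(2T+1),\qquad B=10\kappa_1.
\]
Consider a neuron $v$ with input weights $w(t,a)$. Let $d_a(r)$ be the largest size of an $r$-separated subfamily of $(w(t,a))_{t\in[T]}$. Let $\bar d(r)$ be its average over all points $a$. This is a nonincreasing, right-continuous step function that is eventually zero. Define the \emph{resolution} $r_v$ as the least $r\ge0$ with $\bar d(r)\le B$.

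\begin{claim}\label{clm:noise}
If $r_v>0$, then $W_v$ is within $Tr_v$ of $\Theta_v$ with probability at most $4/B+2^{-\kappa}+2^{-D}/128$.
\end{claim}
\begin{proof}
Put $r=r_v/2$ and $r'=r/(2T)$. Then $\bar d(r)>B$.

A given point lies on $\Lambda$ with probability $1/q$. Two given points both lie on it with probability $1/(q(q+1))<1/q^2$. So $\sum_{a\in\Lambda}d_a(r)$ has mean $q\bar d(r)$ and variance at most $Tq\bar d(r)$. By Chebyshev's inequality and $q\ge T$,
\begin{equation}\label{eq:line}
\frac1q\sum_{a\in\Lambda}d_a(r)\ge B/2
\end{equation}
except with probability $4/B$. Fix a line satisfying~\eqref{eq:line}.

Scan $t=1,\dots,T$ and build a list. Append $w(t,b_t)$ whenever it is more than $r'$ from every signed sum of the current list. By Observation~\ref{obs:sep}(i), the list stays $r'$-separated. Let $I_t$ indicate that we append at step $t$, and let $p_t$ be the probability of this given the past.

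Suppose that the final list has fewer than $\kappa$ members. Take an $r$-separated family of at most $T$ numbers, and suppose that $j$ of them are within $r'$ of signed sums of the list. Each of their $2^j$ subset sums is within $r/2$ of an integer combination of the list with coefficients in $[-T,T]$. No two subset sums can share a combination, as they are more than $r$ apart. Hence $2^j\le(2T+1)^\kappa$, that is, $j\le\kappa_1$.

So for every $a\in\Lambda$, at least $d_a(r)-\kappa_1$ of the weights $w(t,a)$ are more than $r'$ from all signed sums of the final list. The same is then true for every earlier list. By~\eqref{eq:line},
\[
\sum_tp_t\ge B/2-\kappa_1\ge4\kappa.
\]
On the other hand, $\E[2^{-I_t}\mid\text{past}]\le e^{-p_t/2}$, which gives
\[
\E\big[2^{-\sum_tI_t}\,e^{\sum_tp_t/2}\big]\le1.
\]
When the final list has fewer than $\kappa$ members, this variable is at least $2^{-\kappa}e^{2\kappa}\ge2^\kappa$. That happens with probability at most $2^{-\kappa}$.

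Now suppose that the list has at least $\kappa$ members. It does not depend on the bits $\xi_t$. Condition on everything except the bits of its members. By Observation~\ref{obs:sep}(ii), $W_v$ lies in a given interval of length $r'$ with probability at most $2^{-\kappa}$. The $Tr_v$-neighborhood of $\Theta_v$ is covered by $2^D\cdot8T^2$ such intervals. Their total probability is at most $2^{-D}/128$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}(b)]
Let $R$ consist of the network's random choices, the coins used to simulate it, and $\Lambda$, $a^*$, $(b_t)$ and $(\xi_t)$. For each neuron $v$, choose a largest $r_v$-separated subfamily $F_v$ of $(w_v(t,a^*))_t$. By Observation~\ref{obs:sep}(i), each weight $w_v(t,a^*)$ is within $r_v$ of a signed sum of $F_v$. Let $c_{v,t}\in\{-1,0,1\}^{|F_v|}$ be its coefficient vector. These choices depend only on $R$.

Let $M$ consist of the vectors $\sum_tZ_tc_{v,t}$, one for each neuron. The point $a^*$ is uniform and independent of the weights, so $\E|F_v|\le B$. Therefore
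\[
H(M\mid R)\le SB\log(2T+1).
\]
From $M$, $R$, $t^*$ and $Z_{<t^*}$ we can compute $\sum_{t\ge t^*}Z_tc_{v,t}$. This gives every $W_v$ within $Tr_v$, and gives it exactly when $r_v=0$. Simulate the network with these estimates, and predict $Z_{t^*}=1$ iff the answer is $t^*$.

By Claim~\ref{clm:noise} and $S<D$, the prediction errs with probability at most
\[
\frac13+0.01+\frac1q+S\Big(\frac4B+2^{-\kappa}+\frac{2^{-D}}{128}\Big)\le0.45
\]
for large $T$. Fact~\ref{fact:ai} now gives
\[
T/200\le10S\kappa\log^2(2T+1).
\]
Without stochastic neurons, $\kappa=O(S+\log k)$. With them, $\kappa=O(S+\log k+\log\tau)$, and we assumed $\log\tau\le\sqrt k/\log k$. In both cases $S=\Omega(\sqrt k/\log k)$.
\end{proof}

\end{document}
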